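# A Short Proof of the Bias–Dependence Bound for Zero-Shot Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Mehta and Harchaoui (2025) bounds the squared distance between a zero-shot predictor and the optimal supervised predictor by two quantities, the prompt bias and the residual dependence. We prove it by averaging the inequality $2uv-u^2\le v^2$ for a suitable pair of random variables. The proof needs no auxiliary lemma and keeps the original hypotheses. It also lowers both constants from 2 to 1, which is optimal.

## 1 Introduction

CLIP (Radford et al., 2021) showed that a model trained on captioned images can classify images without seeing a labeled example from the task. This is known as zero-shot prediction (ZSP). It reaches the label $Y$ of an image $X$ through a caption $Z$: pre-training supplies the step from $X$ to $Z$, and prompts supply the step from $Z$ to $Y$.

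Mehta and Harchaoui (2025) identified two costs of this detour. The prompts may misstate how labels relate to captions, which they call *prompt bias*. The image may also carry information about the label that the caption omits, which they call *residual dependence*. For a response bounded by $B_r$, their main result (Theorem 1, made precise in their Appendix C) is

$$
\text{squared gap to the supervised predictor}\;\le\;2\,(\text{prompt bias})+2B_r^2\,(\text{residual dependence}). \tag{1}
$$

Their proof constructs a third predictor, which sees both image and caption, and then estimates the two costs separately. This suggests a question.

> *Can both costs be read off from one second-moment computation, with no intermediate predictor and no loss in the constants?*

**Contributions.** We show that they can. In Sec. 2, we recall the framework and introduce a random variable whose squared mean gives the prompt bias and whose variance is controlled by the residual dependence. In Sec. 3, we state (1) without the factors of 2 and compare the two arguments. The complete proof is in Appx. A. In Sec. 4, we show that the new constants are optimal and give a multi-class version. The finite-sample rates that Mehta and Harchaoui derive for kernel estimators are separate results, which we do not revisit.

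**Related Work.** The framework and inequality (1) are due to Mehta and Harchaoui (2025), whose proof is the only published one we know. Oko et al. (2025) and Li et al. (2026) analyze zero-shot classification under exact conditional independence.

Prediction through a second view was studied earlier by Tosh et al. (2021, Lemma 1) and Yamane et al. (2021, Sec. 5.5), without prompt bias. Both compare against the regression of $Y$ on $(X,Z)$. As Tosh et al. note, the resulting error can be bounded by conditional mutual information (Tao, 2006; Ahlswede, 2007; Wu and Verdú, 2012). Since the $\chi^2$-divergence dominates relative entropy, these results offer another route to (1), up to constants. That route keeps the intermediate regression and imports the key estimate.

Our tools are classical. Completing a square against a likelihood ratio is the standard proof of the variational formula for the $\chi^2$-divergence (Polyanskiy and Wu, 2025), and the idea goes back to the bounds of Hammersley (1950) and Chapman and Robbins (1951). Rényi (1959) bounded correlations by the mean square contingency, and Daudin (1980) described conditional independence through square-integrable test functions. Our contribution is the choice of the square, which handles both terms of (1) at once. None of these results is assumed in the proof.

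## 2 Theoretical Framework

**Prediction Setups.** Let $\mathcal X$, $\mathcal Y$, and $\mathcal Z$ be measurable spaces of images, labels, and captions. We are given an evaluation distribution $P_{X,Y}$, a pre-training distribution $Q_{X,Z}$, and a prompt distribution $\rho_{Y,Z}$. The task is to predict $r(Y)$, where $r:\mathcal Y\to\mathbb R$ is measurable and $|r|\le B_r$. An almost sure bound reduces to this case by truncation.

The *direct* and *indirect* predictors are

$$
\eta_\star(x)=\mathbb E_{P_{X,Y}}[r(Y)\mid X=x],
\qquad
\eta_\rho(x)=\int g_\rho(z)\,\mathrm dQ_{Z|x}(z),
$$

where $g_\rho(z)=\mathbb E_{\rho_{Y,Z}}[r(Y)\mid Z=z]$.

**The Latent Caption Model.** Let $P$ be a law for $(X,Y,Z)$ with marginal $P_{X,Y}$, and set $g_P(z)=\mathbb E_P[r(Y)\mid Z=z]$. The *prompt bias* is $\|g_\rho-g_P\|^2_{L^2(P_Z)}$.

The function $g_\rho$ is determined only $\rho_Z$-almost everywhere. We fix any version in $L^2(P_Z)$, for instance one bounded by $B_r$. A version outside $L^2(P_Z)$ has infinite prompt bias and leaves nothing to prove.

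For a caption $z$, write

$$
P_z=P_{X,Y|z},\qquad \pi_z=P_{X|z}\otimes P_{Y|z},\qquad \mathsf S_z=\frac{\mathrm dP_z}{\mathrm d\pi_z}.
$$

The conditional mean square contingency is $I(X;Y|z)=\mathbb E_{\pi_z}[(\mathsf S_z-1)^2]$. Its average over $P_Z$ is the *residual dependence*.

**One Random Variable for Both Costs.** Let $b=g_P-g_\rho$, and define

$$
W_z(x,y)=\big(\mathsf S_z(x,y)-1\big)\,r(y)+b(z). \tag{2}
$$

Under $\pi_z$, this variable has mean $b(z)$ and variance at most $B_r^2\,I(X;Y|z)$. Its inner product with a function of $X$ under $\pi_z$ equals that of the prediction residual $r(Y)-g_\rho(z)$ under $P_z$. These facts, checked in Appx. A, drive the proof.

## 3 A Sharp Guarantee for ZSP

We use the hypotheses of Mehta and Harchaoui (2025).

**Assumption 1.** The law $P$ satisfies the following.

1. The regular conditional distributions $P_{Z|x}$ and $Q_{Z|x}$ exist and coincide for $P_X$-almost all $x$.
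2. The regular conditional distribution $P_z$ exists, and $P_z\ll\pi_z$ for $P_Z$-almost all $z$.
3. $\mathbb E_{P_Z}[I(X;Y|Z)]<\infty$.

The third item is equivalent to their moment condition on $\mathsf S_z$, because $\mathbb E_{P_z}[\mathsf S_z]=\mathbb E_{\pi_z}[\mathsf S_z^2]=1+I(X;Y|z)$.

**Theorem 1.** *Under Assumption 1,*

$$
\|\eta_\rho-\eta_\star\|_{L^2(P_X)}^2\;\le\;
\underbrace{\|g_\rho-g_P\|_{L^2(P_Z)}^2}_{\text{prompt bias}}
+B_r^2\,\underbrace{\mathbb E_{P_Z}[I(X;Y|Z)]}_{\text{residual dependence}}. \tag{3}
$$

The right-hand side of (3) is half that of (1), so Theorem 1 contains the original result.

**Comparison with the Original Argument.** The original proof has four stages.

1. It establishes a lemma that expresses conditional expectations through information densities.
2. It applies the lemma inside each $P_z$ to represent $\mathbb E_P[r(Y)\mid X,Z]$, and integrates against $P_{Z|x}$ to recover $\eta_\star$.
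3. It splits the error using $(u+v)^2\le 2u^2+2v^2$.
4. It bounds the pieces with three applications of Jensen's inequality, changing the order of conditioning along the way.

We instead use the gap $h=\eta_\star-\eta_\rho$ as a test function and average $2hW_z-h^2\le W_z^2$. Nothing is conditioned on the pair $(X,Z)$, so the first two stages disappear, and $\mathsf S_z$ enters only through its definition as a density. The last two stages are replaced by this one inequality. The factors of 2 vanish because the two summands in (2) are orthogonal.

## 4 Examples

**Example 1: Equality.** Fix $\theta,t\in[-1,1]$. Let $U$ and $Z$ be independent uniform signs, let $X=(U,Z)$, and let $Y$ be a sign with

$$
P(Y=y\mid U=u,Z=z)=\tfrac12(1+\theta uy).
$$

Take $r(y)=B_ry$, $Q_{X,Z}=P_{X,Z}$, and $\rho_{Y,Z}(y,z)=\tfrac14(1+tyz)$.

Given $Z=z$, both $U$ and $Y$ are uniform. Hence $\mathsf S_z=1+\theta uy$, and the residual dependence is $\theta^2$. Also $g_P=0$ and $g_\rho(z)=B_rtz$, so the prompt bias is $B_r^2t^2$. Finally, $\eta_\star(u,z)=B_r\theta u$ and $\eta_\rho(u,z)=B_rtz$, which gives

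$$
\|\eta_\rho-\eta_\star\|^2_{L^2(P_X)}=B_r^2t^2+B_r^2\theta^2 .
$$

Thus (3) is an equality for every $(\theta,t)$. Setting $\theta=0$ or $t=0$ shows that neither constant can be lowered, even if the other is raised.

**Example 2: Multi-Class Classification.** Let $\mathcal Y=\{1,\dots,C\}$, and mark with a superscript $(c)$ the objects built from $r^{(c)}(y)=\mathbb 1\{y=c\}$. Let $y_\star(x)$ and $y_\rho(x)$ be the smallest indices $c$ that maximize $\eta_\star^{(c)}(x)$ and $\eta_\rho^{(c)}(x)$, respectively.

Applying the scalar bound class by class, as in Mehta and Harchaoui (2025, Appendix D.4), multiplies the residual dependence by $C$. Summing over classes one line earlier in the proof avoids this factor (Appx. B).

**Corollary 1.** *Under Assumption 1, let*

$$
\varepsilon=\sum_{c=1}^C\big\|g_\rho^{(c)}-g_P^{(c)}\big\|^2_{L^2(P_Z)}+\mathbb E_{P_Z}[I(X;Y|Z)].
$$

*Then*

$$
\sum_{c=1}^C\big\|\eta_\rho^{(c)}-\eta_\star^{(c)}\big\|^2_{L^2(P_X)}\le\varepsilon
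\qquad\text{and}\qquad
P\big(Y\ne y_\rho(X)\big)-P\big(Y\neq y_\star(X)\big)\le\sqrt{2\varepsilon}.
$$

## 5 Conclusion

Prompt bias and residual dependence control the mean and the variance of a single random variable. Comparing that variable with the gap between the two predictors proves the theorem of Mehta and Harchaoui with optimal constants. The quantities in the bound are unchanged, so it can be combined directly with their analysis of the estimation error.

# Appendix

## A Prompt Bias and Residual Dependence

Recall that $h=\eta_\star-\eta_\rho$, $b=g_P-g_\rho$, and $W_z=(\mathsf S_z-1)r+b(z)$. Inside expectations, $h$ and $r$ stand for $h(X)$ and $r(Y)$.

*Proof of Theorem 1.* Since $Q_{Z|x}=P_{Z|x}$, we have $h(X)=\mathbb E_P[r-g_\rho(Z)\mid X]$. Hence $h\in L^2(P_X)$ and

$$
\mathbb E_P\big[h\,(r-g_\rho(Z))\big]=\|h\|^2_{L^2(P_X)}. \tag{4}
$$

Fix $z$ outside a $P_Z$-null set, so that $h,\mathsf S_z\in L^2(\pi_z)$ and $\mathbb E_{P_z}[r]=g_P(z)$. The measure $\pi_z$ is the product of the marginals of $P_z$, and $\mathsf S_z\,\mathrm d\pi_z=\mathrm dP_z$. Therefore $\mathbb E_{\pi_z}[(\mathsf S_z-1)r]=0$, and

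$$
\begin{aligned}
\mathbb E_{\pi_z}[hW_z]&=\mathbb E_{P_z}[hr]-\mathbb E_{P_z}[h]\,g_P(z)+\mathbb E_{P_z}[h]\,b(z)=\mathbb E_{P_z}\big[h\,(r-g_\rho(z))\big],\\
\mathbb E_{\pi_z}[h^2]&=\mathbb E_{P_z}[h^2],\\
\mathbb E_{\pi_z}[W_z^2]&=b(z)^2+\mathbb E_{\pi_z}\big[(\mathsf S_z-1)^2r^2\big].
\end{aligned}
$$

Averaging $2hW_z-h^2\le W_z^2$ under $\pi_z$ now gives

$$
\mathbb E_{P_z}\big[2h\,(r-g_\rho(z))-h^2\big]\;\le\; b(z)^2+\mathbb E_{\pi_z}\big[(\mathsf S_z-1)^2r^2\big]. \tag{5}
$$

The right-hand side is at most $b(z)^2+B_r^2\,I(X;Y|z)$. Integrate over $z\sim P_Z$. By (4), the left-hand side integrates to $\|h\|^2_{L^2(P_X)}$, which proves (3). $\qquad\blacksquare$

## B From Regression to Classification

*Proof of Corollary 1.* Write (5) for each $r^{(c)}$ and sum over $c$. Since $\sum_c (r^{(c)})^2=1$, the right-hand sides add up to $\sum_c b^{(c)}(z)^2+I(X;Y|z)$. Integrating over $P_Z$ and using (4) gives the first claim.

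For the second, fix $x$ and let $i=y_\star(x)$ and $j=y_\rho(x)$. Since $\eta_\rho^{(j)}(x)\ge\eta_\rho^{(i)}(x)$, the excess probability of error at $x$ satisfies

$$
\eta_\star^{(i)}(x)-\eta_\star^{(j)}(x)\;\le\; h^{(i)}(x)-h^{(j)}(x)\;\le\;\Big(2\sum_{c=1}^C h^{(c)}(x)^2\Big)^{1/2}.
$$

By Jensen's inequality and the first claim, the $P_X$-average of the right-hand side is at most $\sqrt{2\varepsilon}$. $\qquad\blacksquare$
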